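# When Does a Causal Effect Have a Best Identification Formula?

Claude

*Autonomous unpublished manuscript*

## Abstract

An identifiable causal effect usually has many identification formulae, and their plug-in estimators have different variances. For every acyclic directed mixed graph and every identifiable effect $P(y\mid \mathrm{do}(x))$, we determine whether one formula is at least as good as all others at every distribution. The answer is given by a polynomial-time graphical test. If the test accepts, we construct a formula from marginalizations, products and divisions that attains the efficiency bound. If it rejects, every formula is dominated by another, and the efficient influence function has no closed form, even when arbitrary smooth functions are allowed. As in the do-calculus, a formula is a single expression valid for all finite state spaces. The Napkin graph falls in the second case.

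## 1. Introduction

The do-calculus (Pearl, 2009) rewrites a query $\psi=P(y\mid\mathrm{do}(x))$ until only the observational law remains. It succeeds whenever $\psi$ is identifiable (Huang & Valtorta, 2006; Shpitser & Pearl, 2006), but the resulting formula is rarely unique. Yvernes et al. (2026) describe all queries equivalent to $\psi$ under the do-calculus, and obtain several formulae by identifying each of them. They observe that the variances can differ widely, and leave open which formula to use.

**Example 1.** In the graph $W\to Z\to X\to Y$ with $W\leftrightarrow Y$, Yvernes et al. compare two formulae for $P(y\mid\mathrm{do}(z))$:
$$\sum_w P(y\mid w,z)P(w),\qquad \sum_xP(x\mid w,z)\sum_{w',z'}P(y\mid w',z',x)P(w',z').$$
Each is better than the other at some laws. We will see that a third formula,
$$\sum_xP(x\mid z)\sum_{w}P(y\mid w,x)P(w),\tag{1}$$
is at least as good as every possible competitor. If we add $W\leftrightarrow X$ and ask for $P(y\mid\mathrm{do}(x))$, no formula has this property.

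Optimality is well understood among adjustment formulae (Rotnitzky & Smucler, 2020; Runge, 2021; Henckel et al., 2022; arXiv:2612.33308). Among all formulae, efficient ones are known for DAGs (Guo et al., 2023), and efficient influence functions are known for a class of hidden-variable graphs with DAG-like constraints (Bhattacharya et al., 2022). Drton & Richardson (2008) characterize the Gaussian bidirected models whose maximum likelihood estimator is rational.

For more general constraints, recent work describes the orthogonal complement of the tangent space, and obtains or approximates the efficient influence function by projection (Guo et al., 2025; Nabi et al., 2026; Phung & Shpitser, 2026). Phung and Shpitser pose the explicit computation of this projection as an open problem. We decide exactly when it has a closed form for a causal effect.

We make three contributions:

- We show that every inefficient formula can be improved by another formula, so a best formula must attain the efficiency bound (Theorem 1).
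- We give a sound and complete polynomial-time criterion for the existence of a best formula, and construct one when it exists (Theorem 2).
- We prove that when the criterion fails, the efficient influence function has no closed form (Theorem 2).

Section 2 fixes notation, and Section 3 defines and compares formulae. Section 4 states the criterion, Section 5 applies it, and Section 6 concludes. Proofs are in the Appendix.

## 2. Preliminaries

**Graphs.** Let $\mathcal G$ be an acyclic directed mixed graph (ADMG) on $V$. The word *last* refers to a fixed topological order. We omit braces around singletons in set operations.

For $C\subseteq V$, let $\bar C=C\cup\mathrm{Pa}(C)$. Let $H(C)$ be the set of *sinks* of $C$, its vertices with no child in $C$. A nonempty set is *connected* if it is connected by its own bidirected edges. The *districts* of a set are its maximal connected subsets. A connected set $C$ is *intrinsic* if every connected set properly containing $C$ has a sink outside $C$.

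**Statistical model.** Each vertex $v$ takes a value $\omega_v$ in a finite set $\Omega_v$ with at least two elements. We represent a law $P$ by its density $p$ relative to the uniform law. The symbol $\mathbb E$ denotes the *uniform* average, and $\mathbb E_v$ the uniform average over $\omega_v$.

The nested Markov model $\mathcal M$ (Evans & Richardson, 2019) consists of the densities admitting positive *kernels* $q_C(\omega_{\bar C})$, one for each intrinsic $C$, such that
$$p=q_V,\qquad \mathbb E_hq_C=q_{C\setminus h}\quad\text{for all }h\in H(C).\tag{2}$$
Here $q_U$ is the product of the kernels of the districts of $U$. The positive laws of structural causal models with graph $\mathcal G$ form a full-dimensional subset of $\mathcal M$ (Evans, 2018).

**Identification.** Let $D$ be the set of ancestors of $Y$, including $Y$, in the graph with $X$ deleted. The query $\psi$ is identifiable exactly when all districts of $D$ are intrinsic, and then
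$$\psi=\sum_{\omega_{D\setminus Y}}q_D/|\Omega_D|\tag{3}$$
(Tian & Pearl, 2002; Huang & Valtorta, 2006; Shpitser & Pearl, 2006). We assume identifiability throughout, and use (3) to define $\psi$ on $\mathcal M$.

**Efficiency.** Let $T_p$ be the tangent space of the manifold $\mathcal M$ at $p$, so that $T_p/p$ is the space of scores. The *efficient influence function* of a smooth parameter $\Psi$ is the unique $\varphi_\Psi\in T_p/p$ with $d\Psi(t)=\mathbb E[\varphi_\Psi t]$ for all $t\in T_p$. Its variance under $P$ is the *efficiency bound* (van der Vaart, 1998, Chapter 25).

## 3. Identification Formulae and Their Improvement

An impossibility result needs a broad notion of formula.

**Definition 1.** A *closed form* is a finite expression in value symbols, each ranging over some $\Omega_v$. It is built from probabilities $P(\omega)$ and equality indicators by two operations:

- summing over a symbol;
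- applying a fixed smooth function of finitely many real arguments, with open domain.

An *identification formula* is a closed form $\mathcal F$ with free symbols $x,y$ that, for all state spaces, is defined at every positive law and equals $\psi$ on $\mathcal M$. It is *elementary* if it uses only marginalizations, products and divisions.

Closed forms include the outputs of the ID algorithm, weighting and augmented formulae, and expressions containing logarithms or roots. If a formula has a redundant free symbol $z$, we replace it by $\sum_zP(z)\mathcal F$. This averages its influence functions.

By the delta method, $\mathcal F$ evaluated at the empirical law is asymptotically normal. Its influence function $\varphi_{\mathcal F}$ is its centered gradient, which is again a closed form. Let $\sigma^2_{\mathcal F}$ be the variance of $\varphi_{\mathcal F}$. The projection of $\varphi_{\mathcal F}$ on $T_p/p$ in $L^2(P)$ is $\varphi_\psi$. Thus $\mathcal F$ attains the bound at $p$ exactly when $\varphi_{\mathcal F}\in T_p/p$.

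**Definition 2.** An identification formula $\mathcal F$ is *optimal* if $\sigma^2_{\mathcal F}\le\sigma^2_{\mathcal F'}$ for every identification formula $\mathcal F'$. It is *efficient* if it attains the efficiency bound. Both conditions are required for all state spaces, all $p\in\mathcal M$ and all $x,y$.

**Theorem 1.** *From any identification formula $\mathcal F$ one can construct another, $\mathcal F'$, with $\sigma^2_{\mathcal F'}\le\sigma^2_{\mathcal F}$ everywhere. The inequality is strict wherever $\mathcal F$ misses the efficiency bound. Under iteration, the variances converge to the bound at every $p\in\mathcal M$. In particular, a formula is optimal if and only if it is efficient.*

The construction subtracts estimated constraints, a classical device; Phung & Shpitser (2026) give a related iteration for conditional independence models. What we need is that each step remains a closed form.

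## 4. A Complete Graphical Criterion

Our running example is the Napkin graph: $W\to Z\to X\to Y$, $W\leftrightarrow X$, $W\leftrightarrow Y$.

### 4.1. Constraints and Free Sinks

**Definition 3.** A connected set $F$ *carries* $S$ if $H(F)\subseteq S\subseteq\bar F$. A *constraint* of an intrinsic set $E$ is a set $S\subseteq\bar E$ carried by no connected subset of $E$. A sink of $E$ is *free* if it belongs to no constraint of $E$.

Carried sets index the parameters of the model, as in Evans (2018). Constraints index the interactions that the kernel $q_E$ cannot vary freely. The empty set is always a constraint.

**Example 2.** In the Napkin graph, $E=\{W,X,Y\}$ has sinks $W$ and $Y$. Both $\{W,Z\}$ and $\{Z,Y\}$ are constraints, so neither sink is free.

### 4.2. Closed Sets

A constraint of a larger set can carry information about $q_B$. The next definition identifies such sets.

**Definition 4.** Let $B\subsetneq E$ be intrinsic. The set $E$ is *critical for $B$* if some constraint of $E$, called a *witness*, contains $H(E)\setminus B$. The set $B$ is *closed* if no set is critical for it.

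Write $\mathrm{Sib}(B)$ for the vertices outside $B$ joined to $B$ by a bidirected edge.

**Proposition 1.** *If $B$ is not closed, some critical set has a witness of size at most two. If $B$ is closed, no vertex of $\mathrm{Sib}(B)$ is an ancestor of $B$.*

### 4.3. The Test and the Dichotomy

The test takes an intrinsic set $C$. All choices are arbitrary.

1. **Grow.** Set $B=C$. While some set is critical for $B$ with a witness of size at most two, replace $B$ by that set.
2. **Peel.** Set $R=B$. While some district of $R$ has a free sink, remove that sink from $R$.
3. **Decide.** Accept if $R\subseteq\mathrm{Pa}(C)\setminus C$, and reject otherwise.

**Proposition 2.** *If the test accepts every district of $D$, then $\psi$ has an efficient elementary formula.*

Rejection is explained by two constraints that interact.

**Definition 5.** A vertex $v$ is *obstructed* if there are an intrinsic set $E$, constraints $S,S'$ of $E$ with $H(E)\subseteq S\cup S'$, and a connected set that contains $v$, meets $E$ and carries $S\cup v$.

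**Proposition 3.** *If no vertex of $C$ is obstructed, the test accepts $C$.*

**Proposition 4.** *If $\varphi_\psi$ agrees on $\mathcal M$ with one closed form for all state spaces, then no vertex of $D$ is obstructed.*

The idea behind Proposition 4 is that correcting an estimator for one of the two constraints disturbs the other. Suitable laws turn these alternating corrections into a walk on an arbitrarily long cycle. The efficient influence function detects the length of the cycle, whereas a closed form sees only a bounded neighborhood.

**Theorem 2.** *For every ADMG and every identifiable $\psi=P(y\mid\mathrm{do}(x))$, the following are equivalent:*

1. *$\psi$ has an optimal identification formula.*
2. *$\psi$ has an efficient elementary formula.*
3. *The efficient influence function of $\psi$ has a closed form.*
4. *No vertex of $D$ is obstructed.*
5. *The test accepts every district of $D$.*

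*These conditions can be decided in time polynomial in $|V|$. When they fail, every identification formula is dominated by another, whose variance is never larger and is smaller at some law.*

For formulae using only arithmetic operations, the theorem is unchanged if one considers only the laws of structural causal models. Validity and efficiency are then rational identities, and these extend from a full-dimensional subset to $\mathcal M$ by the polynomial parametrization in Lemma B.

**Corollary 1.** *All identifiable effects in $\mathcal G$ have optimal formulae if and only if $V$ can be emptied by repeatedly removing a free sink of a district.*

## 5. Application: Choosing Among Equivalent Formulae

### 5.1. A Graph With an Optimal Formula

In Example 1, $D$ has districts $\{X\}$ and $\{Y\}$. The first is closed and contributes $P(x\mid z)$. The second grows to $\{W,Y\}$, with witness $\{W,X\}$. Peeling $Y$ and then $W$ contributes $P(y\mid w,x)$ and $P(w)$. This gives (1), which is therefore optimal.

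The gain can be arbitrarily large. Let $W,Z,X$ be independent and uniform, and let $Y$ depend only on $X$. Put $f(x)=P(y\mid x)$, $a=\mathbb E[f(1-f)]$ and $b=\mathrm{Var}(f(X))$. The asymptotic variances are:

| Formula | Variance |
|---|---|
| Back-door | $\lvert\Omega_Z\rvert(a+b)$ |
| Front-door | $a+\lvert\Omega_W\rvert\lvert\Omega_Z\rvert b$ |
| Formula (1) | $a+\lvert\Omega_Z\rvert b$ |

### 5.2. Graphs Without an Optimal Formula

For $P(y\mid\mathrm{do}(x))$ in the Napkin graph, $\{Y\}$ grows to $\{W,X,Y\}$. By Example 2 nothing can be peeled, so the test rejects. No search through equivalent queries or algebraic rewritings can find a best formula.

The same can happen when the model is defined by ordinary independences. In $A\to Y\leftrightarrow Y'\leftarrow A'$, we have $P(y\mid\mathrm{do}(a))=P(y\mid a)$. Yet $Y$ is obstructed by the constraints $\{A,Y'\}$ and $\{A',Y\}$ of $\{Y,Y'\}$. Hence the projection sought by Phung & Shpitser (2026) has no closed form in general.

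## 6. Conclusion and Perspectives

For an identifiable effect, either an elementary formula is efficient or every closed form can be improved. The graph determines which case holds.

The negative result concerns one expression valid for all state spaces. For fixed state spaces, one can still attain the bound by solving a linear system whose size depends on them. Two questions remain: the criterion for conditional queries $P(y\mid\mathrm{do}(x),w)$, and the size of the smallest formula that comes within a given factor of the bound.

# Appendix

## A. Auxiliary Results

**Lemma A.** *Let $C$ and $E$ be intrinsic.*

- *(a) A connected set $F$ that meets $C$ and has $H(F)\subseteq\bar C$ lies in $C$.*
- *(b) The districts of $C\setminus h$, for $h\in H(C)$, and those of $C\cap E$ are intrinsic.*
- *(c) Let $F$ be connected with $H(F)\subseteq S$. The union $\langle F;S\rangle$ of all connected supersets of $F$ with sinks in $S$ is intrinsic, has its sinks in $S$, and is computable in polynomial time.*
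- *(d) Every carrier of $S$ contains the last vertex of $S$. At most one intrinsic set carries $S$. If a connected subset of $E$ carries $S$, so does an intrinsic subset of $E$.*
- *(e) A sink of $E$ lying in $S$ belongs to every carrier of $S$ inside $E$.*
- *(f) A sink $u$ of $E$ is free if no pair $\{u,a\}$ is a constraint of $E$. If $u$ is free, every vertex of $\bar E\setminus E$ is an ancestor of $u$.*

*Proof.* (a) The connected set $C\cup F$ has no sink outside $C$, so it equals $C$.

(b) Let $F$ be a connected superset of such a district, with all its sinks in that district. By (a), $F\subseteq C$. In the first case $h\notin F$, since $h$ would be a sink of $F$. In the second case (a) also gives $F\subseteq E$. Hence $F$ is the district.

(c) The union $U$ is connected and has its sinks in $S$. A connected superset with sinks in $U$ also has its sinks in $S$, so it equals $U$. To compute $U$, start from $V$ and repeatedly delete sinks outside $S$ and districts not containing $F$. No vertex of $U$ is ever deleted.

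(d) If $F$ carries $S$, the last vertex of $\bar F$ is a sink of $F$, so it is the last vertex of $S$. Two intrinsic carriers therefore meet, and they coincide by (a). If $F\subseteq E$, then $\langle F;S\rangle\subseteq E$ by (a).

(e) Such a vertex is not a parent of any vertex of $E$.

(f) Let $u\in S\subseteq\bar E$. Carriers in $E$ of the pairs $\{u,a\}$, $a\in S$, all contain $u$, so their union carries $S$. If $a\notin E$, a carrier of $\{u,a\}$ in $E$ has $u$ as its only sink, so $a$ is an ancestor of $u$. ∎

If $C\subsetneq E$ are intrinsic, then $E$ has a sink $h\notin C$, and necessarily $h\notin\bar C$. Replace $E$ by the district of $E\setminus h$ containing $C$, and repeat until $C$ is reached. We call this a *descent* from $E$ to $C$.

If $U$ has intrinsic districts, averaging out its last vertices one at a time gives $q_{U_{\le v}}$ for each initial segment $U_{\le v}$. Each district $C$ of $U$ then has kernel $\prod_{v\in C}q_{U_{\le v}}/q_{U_{<v}}$. Along a descent, this expresses $q_C$ as a rational function of $q_E$, and every kernel as a rational function of $p$. These are the formulae of Tian & Pearl (2002).

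Let $L_S$ be the space of functions of $\omega_S$ with zero average in each coordinate of $S$. These spaces form an orthogonal decomposition of all functions under $\mathbb E$. For intrinsic $C$, put
$$\Theta_C=\bigoplus_{S\text{ carried by }C}L_S.$$
This is the space of functions of $\omega_{\bar C}$ with zero average in each sink of $C$. The next lemma is a centered variant of the parametrization of Evans & Richardson (2019).

**Lemma B.** *Given $\theta_C\in\Theta_C$ for each intrinsic $C$, define for every $U\subseteq V$*
$$q_U=\sum_{\mathcal C}\prod_{C\in\mathcal C}\theta_C,\tag{4}$$
*where $\mathcal C$ ranges over families of disjoint intrinsic subsets of $U$, including the empty family. On the open set where all kernels are positive, $\theta\mapsto q_V$ is a diffeomorphism onto $\mathcal M$. Consequently*
$$T_p=\bigoplus_Cq_{V\setminus C}\,\Theta_C,\qquad \dim\mathcal M=\sum_{S\text{ carried}}\dim L_S.\tag{5}$$

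*Proof.* The function (4) depends only on $\omega_{\bar U}$ and factorizes over the districts of $U$. Averaging over a sink $h$ of $U$ kills each family covering $h$ and leaves the others unchanged. Hence $\mathbb E_hq_U=q_{U\setminus h}$, which gives (2).

Conversely, given kernels, solve (4) for $\theta_C$ by induction on $|C|$. For $h\in H(C)$ we get $\mathbb E_h\theta_C=q_{C\setminus h}-q_{C\setminus h}=0$, so $\theta_C\in\Theta_C$. Thus $\theta$ is a rational function of $p$. Differentiating (4) and using Lemma A(d) gives (5). ∎

We use three facts about closed forms:

- Densities and uniform averages are closed forms, since $|\Omega_v|=\sum_{\omega_v}1$.
- Closed forms are stable under differentiation.
- We may enlarge a state space by a fixed finite factor, and substitute for $P$ a closed form in other tables and real parameters. Expanding the sums over the fixed factor gives a closed form in those tables and parameters.

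## B. Proof of the Result of Section 3

*Proof of Theorem 1.* Evaluate the rational expression for each $\theta_C$ at an arbitrary positive $p$, and project the result on $\Theta_C$ using uniform averages. Substitution in (4) gives a closed form $\rho(p)=q_V$. The map $\rho$ fixes $\mathcal M$ pointwise and sends a neighborhood of $\mathcal M$ into $\mathcal M$.

Hence the closed forms $c_\omega=p(\omega)-\rho(p)(\omega)$ vanish on $\mathcal M$, and there the common kernel of their differentials is $T_p$. Their influence functions $\nu_\omega$ therefore span the orthogonal complement of $T_p/p$ among the centered functions in $L^2(P)$. With inner products in $L^2(P)$, set
$$\mathcal F'=\mathcal F-\frac{\sum_\omega\langle\varphi_{\mathcal F},\nu_\omega\rangle\,c_\omega}{1+\sum_\omega\|\nu_\omega\|^2}.$$
This is an identification formula. Since $c_\omega=0$ on $\mathcal M$, we have there
$$\varphi_{\mathcal F'}=(I-\Lambda)\varphi_{\mathcal F},\qquad \Lambda f=\frac{\sum_\omega\langle f,\nu_\omega\rangle\nu_\omega}{1+\sum_\omega\|\nu_\omega\|^2}.$$
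On centered functions, $\Lambda$ is symmetric, has eigenvalues in $[0,1)$, and has kernel $T_p/p$. So $I-\Lambda$ fixes $\varphi_\psi$ and strictly contracts the orthogonal complement of $T_p/p$. All claims follow. ∎

## C. Proofs of the Results of Section 4

### C.1. Closed Sets

*Proof of Proposition 1.* Suppose there is no witness of size at most two. Let $E\supsetneq B$ be intrinsic and let $H(E)\setminus B\subseteq S\subseteq\bar E$. We construct a carrier of $S$ in $E$.

Choose a maximal intrinsic $F$ with $B\subsetneq F\subseteq E$ and exactly one sink $w$ outside $B$. Such sets exist: take $\langle B\cup w_0;B\cup w_0\rangle$ for $w_0\in E\cap\mathrm{Sib}(B)$. No pair $\{w,a\}$ is a constraint of $F$, since it would be a witness. So $w$ is free in $F$, and some $F'\subseteq F$ containing $w$ carries
$$(S\cap\bar F)\cup(\bar F\setminus F)\cup w.$$

For $b\in E\cap\mathrm{Sib}(F)$, consider $\langle F\cup b;B\cup\{w,b\}\rangle\subseteq E$. It has a sink outside $F$, which must be $b$. By maximality of $F$, it also has the sink $w$. Since $\{w,b\}$ is not a witness, it has a carrier $F_b$ inside this set, and $F_b$ contains $w$ and $b$ by Lemma A(e).

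Let $U=(E\setminus F)\cup F'\cup\bigcup_bF_b$. It is connected, because each district of $E\setminus F$ contains some $b$. Also $S\subseteq\bar U$. Let $c$ be a sink of $U$.

- If $c\in F\setminus w$, it is not a sink of any $F_b$. So it is a sink of $F'$, and $c\in S$.
- Otherwise $c\in(E\setminus F)\cup w$. It has no child in $E\setminus F$. It has none in $F$ either, since $w$ is a sink of $F$ and $\bar F\setminus F\subseteq\mathrm{Pa}(F')$. So $c\in H(E)\setminus B\subseteq S$.

Thus $U$ carries $S$, and $B$ is closed.

For the second claim, suppose $w\in\mathrm{Sib}(B)$ is an ancestor of $B$. The only sink of $F=\langle B\cup w;B\cup w\rangle$ outside $B$ is $w$. A directed path from $w$ to $B$ leaves $F$, so it contains a vertex $z\in\bar F\setminus F$. By Lemma A(d), $\{w,z\}$ is a constraint of $F$. It is a witness, so $B$ is not closed. ∎

### C.2. Acceptance Gives an Efficient Formula

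Let $B$ be closed, and apply Step 2 to it. For each removed vertex $u$, let $E_u$ be its district at the time of removal, and put
$$\pi(u)=\bar E_u\setminus u,\qquad \kappa_u=q_{E_u}/q_{E_u\setminus u}.$$

**Lemma C.** *Let $p\in\mathcal M$, and let $f(\omega_u,\omega_{\pi(u)})$ satisfy $\mathbb E_u[f\kappa_u]=0$. Then $p(1+\varepsilon f)\in\mathcal M$ for small $\varepsilon$. Moreover, $\kappa_u$ is the conditional density of $\omega_u$ given $\omega_{\pi(u)}$ under $p$.*

*Proof.* A *system on $E$* is a family of positive kernels for the intrinsic subsets of $E$ that satisfies the averaging identities in (2).

**First step.** We show that $p'=p\,q'_B/q_B\in\mathcal M$ for every system $q'$ on $B$ close to $q$. To do so we add edges that preserve the model, in the spirit of Drton & Richardson (2008) and Shpitser et al. (2018).

Form $\mathcal G^+$ by adding $b\to w$ for all $b\in B$ and $w\in\mathrm{Sib}(B)$. It is acyclic by Proposition 1. Its sinks and intrinsic sets are also sinks and intrinsic sets in $\mathcal G$, so its model $\mathcal M^+$ contains $\mathcal M$.

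Every set carried in $\mathcal G$ is carried in $\mathcal G^+$. Conversely, let $F$ carry $S$ in $\mathcal G^+$. If $F$ avoids $\mathrm{Sib}(B)$, it carries $S$ in $\mathcal G$. Otherwise the set $E=\langle F\cup B;B\cup S\rangle$, formed in $\mathcal G$, properly contains $B$ and satisfies $H(E)\setminus B\subseteq S\subseteq\bar E$. Since $B$ is closed, $S$ is carried in $\mathcal G$. By (5) the two models have equal dimension, so $\mathcal M$ is open in $\mathcal M^+$.

It remains to show that $p'\in\mathcal M^+$. Let $E$ be intrinsic in $\mathcal G^+$.

- If $E\subseteq B$, give it the kernel $q'_E$.
- If $E\cap B=\emptyset$, give it $q_E$.
- Otherwise $E$ meets both $B$ and $\mathrm{Sib}(B)$. Lemma A(a), applied in $\mathcal G^+$, gives $B\subseteq E$. Give it $q_Eq'_B/q_B$.

In the third case no sink of $E$ in $\mathcal G^+$ lies in $\bar B$. So the factor $q'_B/q_B$ commutes with averaging over a sink, and passes to the district containing $B$. These kernels therefore satisfy (2) for $p'$.

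**Second step.** As in Lemma B, systems on $E$ are parametrized by $(\theta_C)_{C\subseteq E}$. Let $u$ be a free sink of $E$, and fix the parameters with $u\notin C$. Then
$$q_E-q_{E\setminus u}=\sum_{u\in C\subseteq E}\theta_C\,q_{E\setminus C}$$
is linear in the remaining parameters. This linear map is injective, because $q_E$ determines the system. It takes values in $\bigoplus_{u\in S\subseteq\bar E}L_S$. Since $u$ is free, its domain has the same dimension as this space, so it is bijective.

Locally, a system on $E$ thus amounts to systems on the districts of $E\setminus u$ together with an arbitrary conditional density $q_E/q_{E\setminus u}$. By induction along Step 2, each $\kappa_u$ in the factorization $q_B=q_R\prod_u\kappa_u$ can be varied with the other factors fixed. Replacing $\kappa_u$ by $\kappa_u(1+\varepsilon f)$ and applying the first step proves the first claim.

It follows that $\mathbb E[pf]=0$ for all such $f$. Taking
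$$f=\big(\mathbf 1[\omega_u=a]-\kappa_u(a\mid b)/|\Omega_u|\big)\,\mathbf 1[\omega_{\pi(u)}=b]$$
proves the second claim. ∎

*Proof of Proposition 2.* The influence function of the formula $P(\omega_u=a\mid\omega_{\pi(u)}=b)$ is a multiple of the last function $f$, so it lies in $T_p/p$. By the chain rule and (3), it suffices to express each accepted kernel $q_C$ through the $\kappa_u$ by marginalizations, products and divisions.

Let $B$ and $R$ be the final sets of the test. The set $B$ is closed by Proposition 1.

The relation $w\in\pi(u)$ is acyclic on $B\setminus R$. Indeed, if $w\in E_u\setminus u$, then $\pi(w)\subseteq\pi(u)$, so a shortest cycle has no step of this kind. In every other step, $w$ is a proper ancestor of $u$ by Lemma A(f).

Follow a descent from $B$ to $C$. For each set $F$ encountered, before or after passing to a district, and each $u\in F\setminus R$, put
$$\kappa^F_u=q_{F\cap E_u}/q_{(F\cap E_u)\setminus u}.$$
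By Lemma A(b), this is a positive conditional density of $\omega_u$ given $\omega_{\pi(u)}$. Telescoping along Step 2 gives
$$q_F=q_{F\cap R}\prod_{u\in F\setminus R}\kappa_u^F.$$

Initially $\kappa^B_u=\kappa_u$. A sink $h$ deleted in the descent lies outside $\bar C$, hence outside $R$, and $q_{F\cap R}$ does not depend on $\omega_h$. Therefore
$$\prod_{u\in(F\setminus h)\setminus R}\kappa_u^{F\setminus h}=\mathbb E_h\prod_{u\in F\setminus R}\kappa_u^F.$$
By acyclicity, the left side is a Bayesian network when the other variables are held fixed. Its factors are thus recovered by marginalization and division. Passing to a district leaves the factors of that district unchanged. Finally $C\cap R=\emptyset$, so $q_C=\prod_{u\in C}\kappa_u^C$. ∎

### C.3. Rejection Gives an Obstructed Vertex

**Lemma D.** *Let $E$ and $C\subseteq B$ be intrinsic.*

- *(a) Let $S,S'$ be constraints of $E$ whose union is not a constraint, and let $s\in S\cup S'$ be a sink of $E$. If a connected set containing $v$ and $s$ carries $S\cup v$, then $v$ is obstructed.*
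- *(b) Every maximal constraint $S$ of $E$ omits a sink of $E$. Each omitted sink is free in $E$ or obstructed.*
- *(c) Let $k\in C$ be a free sink of $B$, let $S\subseteq\bar B$, and let $s\in S\setminus\bar C$. Then a connected set containing $k$ and $s$ carries $S\cup k$.*

*Proof.* (a) An intrinsic $E'\subseteq E$ carries $S\cup S'$. It contains $s$ by Lemma A(e), and $S,S'$ are constraints of $E'$. So Definition 5 holds with $E'$.

(b) If $S\supseteq H(E)$, then $E$ carries $S$, which is impossible. Suppose an omitted sink $k$ lies in a constraint $S'$. By maximality, neither $S\cup S'$ nor $S\cup k$ is a constraint. Apply (a) with $v=s=k$.

(c) A carrier of $\{k,s\}$ in $B$ contains $k$. If it omitted $s$, its only sink would be $k$. It would then lie in $C$ by Lemma A(a), forcing $s\in\bar C$. So it contains $s$. Take its union with a carrier of $S\cup k$ in $B$. ∎

**Lemma E.** *Suppose no sink of $C$ is obstructed. Then every set $B\ne C$ reached in Step 1 is critical for $C$ and has a free sink in $C$.*

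*Proof.* Let $B$ be critical for $C$, with witness $S$. A maximal constraint containing $S$ omits a sink $k$ of $B$. This sink lies in $C$, so it is a sink of $C$ and is not obstructed. By Lemma D(b), it is free in $B$.

It remains to show that if $E$ is critical for $B$, with witness $S'$, then $E$ is critical for $C$. This is immediate if $H(E)\setminus C\subseteq S'$.

Otherwise $E$ has a sink $s\in B\setminus C$, and then $s\in S\setminus\bar C$. A carrier of $S$ in $E$ would contain $s$, and so would lie in $B$ by Lemma A(a). Hence $S$ is a constraint of $E$. If $S\cup S'$ were not a constraint of $E$, Lemma D(a,c) would make $k$ obstructed. So $S\cup S'$ is a constraint, and it contains $H(E)\setminus C$. ∎

*Proof of Proposition 3.* Let $B$ and $R$ be the final sets. If $B\ne C$, let $k\in C$ be the free sink given by Lemma E. Let $E$ be a district of $R$. It has no free sink.

Suppose $E$ has a sink $s\notin\bar C$, so that $B\neq C$. Choose a maximal constraint $S\ni s$ of $E$, a sink that $S$ omits, and a constraint $S'$ containing that sink. Then $S\cup S'$ is not a constraint, and $k$ is obstructed by Lemma D(a,c). This contradiction shows that $H(E)\subseteq\bar C$.

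Now suppose $E\not\subseteq\bar C\setminus C$. Then $E$ meets $C$ or contains some $s\notin\bar C$. In the latter case, adjoin to $E$ the carrier of $\{k,s\}$ from Lemma D(c), noting that $s$ is not a sink of $E$. In either case we have a connected superset of $E$ that meets $C$ and has its sinks in $\bar C$. So $E\subseteq C$ by Lemma A(a). Lemma D(b) then gives an obstructed vertex of $C$, a contradiction. ∎

### C.4. An Obstructed Vertex Rules Out Closed Forms

The next lemma is a standard locality argument for logics with aggregation (Hella et al., 2001). We include its proof.

**Lemma F.** *Let $A$ range over $N\times N$ zero-one matrices with two ones in each row and column, and put $K=A/(2N)$. No closed form in $A$, with symbols ranging over rows or columns, equals $[(I-K^\top K)^{-1}]_{ii}$ for all $N,A,i$.*

*Proof.* View $A$ as a bipartite graph. For even $N$, compare one cycle of length $2N$ with two cycles of length $N$. The quantity is the sum, over closed walks from $i$, of $(2N)^{-\text{length}}$. Closed walks from $i$ in the long cycle project injectively to a short cycle, and the short cycle has further closed walks of length $N$. So the two values differ.

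Call tuples $\mathbf a,\mathbf b$ in the two graphs *$r$-similar* if a side-preserving isomorphism of their radius-$r$ neighborhoods maps $\mathbf a$ to $\mathbf b$. We claim that each closed form has an $r$ such that, for all large $N$, it takes equal values on $r$-similar tuples. This holds for entries of $A$ and for equality indicators. It is preserved by applying a function.

For a summation, let $r$ work for the summand, and let $\mathbf a,\mathbf b$ be $(3r+1)$-similar. Restrict the isomorphism to the neighborhoods of radius $2r+1$, and extend it to any side-preserving bijection $\beta$ of the vertex sets. Then $(\mathbf a,c)$ and $(\mathbf b,\beta(c))$ are $r$-similar for every $c$. Within distance $2r+1$, this follows by restricting the isomorphism. Farther away, the neighborhoods of $c$ and $\beta(c)$ are paths that neither meet nor touch those of $\mathbf a$ and $\mathbf b$. Hence the sums agree, proving the claim.

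For large $N$, any two columns are $r$-similar. So a closed form cannot distinguish the two values. ∎

For $v\in D$, let $\psi_v=P(\omega_v\mid\mathrm{do}(x))$, and let $D_v$ be the set of ancestors of $v$ in the graph with $X$ deleted. It is obtained from $D$ by successively removing sinks, so its districts are intrinsic. The set $C_v=\langle\{v\};\{v\}\rangle$ lies in $D_v$ by Lemma A(a). Call a parameter *explicit* if its efficient influence function has a closed form.

**Lemma G.** *If $\psi_v$ is explicit, then $v$ is not obstructed.*

*Proof.* Suppose $E,S,S'$ and a carrier $F$ satisfy Definition 5. Replacing $F$ by $\langle F;S\cup v\rangle$, we may take $F$ intrinsic.

Let $\mathcal L$ be the sum of the spaces $L_U$ over the constraints $U$ of $E$, and let $\Pi$ be the orthogonal projection on $\mathcal L$ under $\mathbb E$. For $\theta\in\Theta_E$ with $|\theta|<1$, define a symmetric operator on $\mathcal L$ by $M_\theta f=\Pi(\theta f)$. Its norm is less than one. For $g\in L_S$, put
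$$J(\theta,g)=\mathbb E\big[g\,(I+M_\theta)^{-1}g\big].$$
We show that $J$ is a closed form in $\theta$ and $g$, and then contradict Lemma F.

**First step: a family of laws.** Add a sign coordinate $m\in\{\pm1\}$ to $\omega_v$. Then $mg\in\Theta_F$. Give $E$ the parameter $\theta$ and $F$ the parameter $\varepsilon mg$, adding them if $E=F$. Set all other parameters to zero. Since $E$ and $F$ meet, (4) gives
$$q_U=1+\theta\,\mathbf 1[E\subseteq U]+\varepsilon mg\,\mathbf 1[F\subseteq U].$$
Write $p=1+\theta$ and $p_\varepsilon=p+\varepsilon mg$.

The parameter $\mathbb E[m\,q_{D_v}]$ is the interventional mean of $m$, averaged over $x$, so it is explicit. Its efficient influence function $\varphi_\varepsilon$ at $p_\varepsilon$ is the unique score satisfying
$$\mathbb E[\varphi_\varepsilon\,\eta\,q_{V\setminus C}]=\mathbf 1[C\subseteq D_v]\;\mathbb E[m\,\eta\,q_{D_v\setminus C}]\tag{6}$$
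for all intrinsic $C$ and all $\eta\in\Theta_C$.

We claim that $mp\in T_{p_\varepsilon}$. Starting from $p$, multiply each kernel $q_C$ with $v\in C$ by $1+\delta m$. This preserves the identities (2), and it leaves $\theta_C$ unchanged when $v\notin C$. Now add $\varepsilon mg$ to $\theta_F$, which adds $\varepsilon mg\,q_{V\setminus F}=\varepsilon mg$ to the density. Thus $p_\varepsilon+\delta mp\in\mathcal M$ for small $\varepsilon$ and $\delta$, proving the claim.

**Second step: $\varphi_0=m$.** We have just seen that $m$ is a score at $p$. To verify (6) at $\varepsilon=0$, it suffices to prove two implications.

- *If $\mathbb E[m\eta]\ne0$, then $C\subseteq D_v$.* Indeed $C$ carries $\{v\}$, so $C=C_v$.
- *If $C\cap E=\emptyset$ and $\mathbb E[m\eta\theta]\ne0$, then $C\cup E\subseteq D_v$.* Nonvanishing requires $v\in\bar C$, $H(E)\subseteq\bar C$ and $H(C)\subseteq\bar E\cup v$. So every vertex of $\bar E$ has a child in $C\cup E$. The last vertex of $C\cup E$ must therefore be $v$, and $v\in C$. The set $C\cup E\cup F$ is then connected, with $v$ as its only sink. Hence it lies in $C_v$.

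**Third step: recovering $J$.** Let $\dot\varphi$ be the derivative of $\varphi_\varepsilon$ at zero. Let $\nu$ be the average of $\dot\varphi$ over $m$ and all variables outside $\bar E$. Then $\nu$ is a closed form in $\theta$ and $g$.

Take $C\subseteq E$ and $\eta\in\Theta_C$ not depending on $m$. Since $S$ is a constraint, $\mathbb E[\eta g]=0$. Differentiating (6) therefore gives $\mathbb E[\dot\varphi\eta]=0$. Hence $\nu\in\mathcal L$.

The vector $p_\varepsilon\varphi_\varepsilon-mp$ lies in $T_{p_\varepsilon}$ and vanishes at $\varepsilon=0$. Its derivative $g+p\dot\varphi$ therefore lies in
$$T_p=\sum_{C\cap E\ne\emptyset}\Theta_C+p\sum_{C\cap E=\emptyset}\Theta_C.$$
Average over $m$ and the variables outside $\bar E$. Only terms with $H(C)\subseteq\bar E$ survive.

- If such a $C$ meets $E$, it lies in $E$, and its term is orthogonal to $\mathcal L$.
- If it avoids $E$, its sinks are parents of $E$. So $\bar C$ omits the last vertex $z$ of $E$. By Lemma A(d), the subsets of $\bar E$ that $C$ carries are constraints of $E$.

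Thus $g+p\nu=\tau+p\beta$, where $\tau\perp\mathcal L$, and $\beta\in\mathcal L$ does not depend on $\omega_z$. Applying $\Pi$ gives
$$(I+M_\theta)(\beta-\nu)=g,\qquad\text{so}\qquad J=\mathbb E[g(\beta-\nu)].$$
If $z\in S$, then $\mathbb E[g\beta]=0$ and $J=-\mathbb E[g\nu]$. If $z\notin S$, then $\mathbb E[\theta g\beta]=0$, because $z$ is a sink of $E$. Pairing the first identity with $g$ then gives $J=\mathbb E[g^2]+\mathbb E[\theta g\nu]$. In both cases $J$ is a closed form.

**Fourth step: encoding a cycle.** Choose maximal constraints $S_1\supseteq S$ and $S_2\supseteq S'$. Choose sinks $h_1\notin S_2$ and $h_2\notin S_1$ of $E$. Since $H(E)\subseteq S\cup S'$, we have $h_1\in S_1$ and $h_2\in S_2$.

Let the value of every vertex consist of three signs, with an additional coordinate $\xi_j\in\{1,\dots,N\}$ at $h_j$. Let $\chi_0,\chi_1,\chi_2$ be the products of the first, second and third signs over $S,S_1,S_2$, respectively. For $A$ and $i$ as in Lemma F and small $\delta$, take
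$$g=\chi_0,\qquad \theta=\tfrac12\chi_1\chi_2A(\xi_1,\xi_2)+\delta\,\chi_0\chi_2\mathbf 1[\xi_2=i].$$
Both terms of $\theta$ have zero average in every sink of $E$, so they lie in $\Theta_E$. Write $M_\theta=M_0+\delta M_1$.

The function $\chi_0\chi_1\chi_2A$ also lies in $\Theta_E$, so $M_0g=0$. Moreover $M_1g=e$, where $e=\chi_2\mathbf 1[\xi_2=i]\in L_{S_2}$. The coefficient of $\delta^2$ in $J$ is therefore $\mathbb E[e(I+M_0)^{-1}e]$.

For any function $f$, the product $\chi_1A(\xi_1,\xi_2)f(\xi_2)$ lies in $L_{S_1}\oplus L_{S_1\cup h_2}$. By maximality of $S_1$, the projection $\Pi$ keeps only the first component, which is the average over $\xi_2$. The same holds with the indices exchanged. Hence
$$M_0\big(\chi_2f(\xi_2)\big)=\chi_1\,(Kf)(\xi_1),\qquad M_0\big(\chi_1f(\xi_1)\big)=\chi_2\,(K^\top f)(\xi_2).$$
Summing the geometric series, the coefficient of $\delta^2$ equals $N^{-1}[(I-K^\top K)^{-1}]_{ii}$. This coefficient is a closed form in $A$ and $i$, contradicting Lemma F. ∎

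**Lemma H.** *If $\psi_v$ is explicit and $u\in\mathrm{Pa}(v)\setminus X$, then $\psi_u$ is explicit.*

*Proof.* By Lemma G, $v$ is not obstructed. Apply Step 1 to $C_v$, whose only sink is $v$. We obtain a closed set $B$ in which $v$ is a free sink. This is immediate if $B=C_v$, and follows from Lemma E otherwise. By Proposition 1, the district $C$ of $v$ in $D_v$ lies in $B$. We use Lemma C with $v$ removed first, so $\kappa_v=q_B/q_{B\setminus v}$.

Add a sign $m$ to $\omega_v$. For a law $p\in\mathcal M$ on the original state spaces and $g=\mathbf 1[\omega_u=a]$, put $p_\varepsilon=p(1+\varepsilon mg)$. By Lemma C, $p_\varepsilon\in\mathcal M$ for small $\varepsilon$. Let $\Psi$ and $\Phi$ be the means of $m$ and $g$ under $\mathrm{do}(x)$. The parameter $\Psi$ is explicit, and we must show that $\Phi$ is.

Consider any law in $\mathcal M$ with the same $\kappa_v$ as $p_\varepsilon$. It satisfies
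$$\mathbb E_v[m\,q_B]=\varepsilon g\,q_{B\setminus v}.$$
This identity persists along a descent from $B$ to $C$: the deleted sinks differ from $u$ and $v$, and the discarded kernels do not depend on $\omega_v$. Multiplying by the other kernels of $D_v$ and summing gives $\Psi=\varepsilon\Phi$ at all such laws.

Let $\mathcal U$ be the space of functions of $\omega_{\bar B}$ with conditional mean zero given $\omega_{\bar B\setminus v}$ under $p_\varepsilon$. By Lemma C, $\mathcal U$ consists of scores and is spanned by the influence functions of $\kappa_v$. The laws just considered therefore form, near $p_\varepsilon$, a submanifold whose scores are those orthogonal to $\mathcal U$. Hence
$$\varphi_\Psi-\varepsilon\varphi_\Phi\in\mathcal U.$$

Next we show that $\varphi_\Phi\perp\mathcal U$. Let $U$ be the set of ancestors of $B$. A nontrivial directed path from $v$ to $B$ would pass through $\bar B\setminus B$, whose vertices are ancestors of $v$ by Lemma A(f). So $v$ is a sink of $U$. Also, $B$ is a district of $U$ by Proposition 1. The marginal density on $U$ is therefore $\kappa_vq_{U\setminus v}$. Thus scores in $\mathcal U$ leave the margin on $U\setminus v$ unchanged, and this margin determines $\Phi$.

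Projecting away $\mathcal U$ now gives, with conditional expectations under $P_\varepsilon$,
$$\varepsilon\varphi_\Phi=\varphi_\Psi-E_{P_\varepsilon}[\varphi_\Psi\mid\omega_{\bar B}]+E_{P_\varepsilon}[\varphi_\Psi\mid\omega_{\bar B\setminus v}].$$
The right side is a closed form in $p$ and $\varepsilon$. Its derivative at zero is $\varphi_\Phi$ at $p$ on the enlarged state spaces.

Finally, by (5), the enlarged tangent space at $p$ contains the original one, and averaging over $m$ maps it onto the original one. Averaging $\varphi_\Phi$ over $m$ therefore gives the efficient influence function on the original state spaces. ∎

*Proof of Proposition 4.* If $\psi$ is explicit, so is $\psi_v$ for each $v\in Y$, by marginalization. Lemma H extends this to all $v\in D$. Lemma G then shows that no vertex of $D$ is obstructed. ∎

### C.5. The Dichotomy

*Proof of Theorem 2.* An efficient formula is optimal, so 2 implies 1. An optimal formula is efficient by Theorem 1, and its influence function is a closed form, so 1 implies 3. Propositions 4, 3 and 2 give $3\Rightarrow4\Rightarrow5\Rightarrow2$. The statement about domination follows from Theorem 1.

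For the running time, let $S\subseteq\bar E$ be nonempty with last vertex $z$. By Lemma A, $S$ is carried in $E$ exactly when $z\in E$ and $\langle\{z\};S\rangle$ carries $S$. So constraints can be recognized in polynomial time, and so can free sinks, by Lemma A(f). In Step 1, Lemma A(a) shows that the only possible critical set with witness $S$ is $\langle B;B\cup S\rangle$. There are $O(|V|^2)$ witnesses to try, and each loop runs at most $|V|$ times. ∎

*Proof of Corollary 1.* Take $X=\emptyset$ and $Y=V$, so that $D=V$. Each district of $V$ is closed, and is accepted exactly when it is peeled completely. By Theorem 2, this happens for all districts exactly when no vertex is obstructed. In that case condition 4 holds for every identifiable effect. Otherwise this query has no optimal formula. ∎
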